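# Path Lengths of Convex Gradient Descent and Flow: $\sqrt d$ or Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which families of convex objectives have short gradient paths. Measure the path length $\zeta$ in units of the initial distance to the optimal set. We show that: (a) for every family of differentiable convex functions closed under sums and affine substitutions, the worst-case $\zeta$ in dimension $d$ is either $\Theta(\sqrt d)$ or at least exponential in $d$, and a one-dimensional doubling condition decides which; (b) under this condition, the total variation of the path in every direction is bounded independently of $d$; (c) for convex polynomials of degree $D$, $\zeta\le 34\sqrt{Dd}$, whereas earlier bounds in terms of $D$ and $d$ were exponential in $d$, and this is optimal up to a factor $\log^2 D$ once $d\gtrsim\log^3D$; (d) for $\ell_s$ regression with fixed $1<s<\infty$, $\zeta=\mathcal O(\sqrt d)$ on every data set, while the logistic, Huber, exponential and squared hinge losses are as bad as arbitrary convex functions; (e) logistic regression on $n$ samples can have $\zeta\ge 2^{\Omega(\sqrt n)}$.

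## 1 Introduction

A bound on the distance travelled by an optimization algorithm carries information that a convergence rate does not. For example, it limits how much the predictions of a model can oscillate during training. Gupta, Balakrishnan and Ramdas (2021) studied this distance for the two basic dynamics

$$\text{gradient flow (GF):}\quad \dot x_t=-\nabla f(x_t),\qquad\qquad \text{gradient descent (GD):}\quad x_{k+1}=x_k-\eta\nabla f(x_k),$$

whose path lengths are

$$\zeta(f,x_0)=\int_0^\infty\|\dot x_t\|\,dt,\qquad\qquad \zeta_\eta(f,x_0)=\sum_{k\ge0}\|x_{k+1}-x_k\|.$$

Among bounds free of a condition number, their results fall at two extremes. For quadratic and separable objectives, the path is longer than the straight line to the optimum by a factor $\mathcal O(\sqrt d)$. For general convex objectives the factor is $2^{\mathcal O(d\log d)}$. Most convex objectives in statistics have the form

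$$f(x)=\sum_{i=1}^n\ell(\langle a_i,x\rangle+b_i),\tag{1}$$

and are neither quadratic nor separable. For $\ell(z)=z^4$ or for the logistic loss, those results leave open the whole range between the extremes.

We show that no loss has an intermediate growth rate such as $d$ or $d^{10}$. Either $\ell$ behaves like the squared loss on every data set, or the objectives (1) reproduce the worst path lengths of all convex functions, at the cost of one dimension.

### 1.1 Notation and Assumptions

The norm $\|\cdot\|$ is Euclidean. Unless stated otherwise, $f:\mathbb R^d\to\mathbb R$ is convex, with minimum value $f^*$ and nonempty set of minimizers $X^*$. For a nondifferentiable or extended-valued closed convex function, GF means the unique solution of $\dot x_t\in-\partial f(x_t)$ (Brezis, 1973). The function $\iota_K$ is $0$ on $K$ and $+\infty$ elsewhere. The Bregman divergence of a differentiable $f$ is

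$$B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$

**Definition 1 (Doubling).** Let $p\ge2$. The function $f$ is *$p$-doubling at $x^*\in X^*$* if, for all $v$ and both signs,

$$f(x^*\pm2v)-f^*\le2^p\,\big(f(x^*+v)-f^*\big).$$

A differentiable convex $f$ is *globally $p$-doubling* if $B_f(x\pm2v,x)\le 2^pB_f(x+v,x)$ for all $x,v$ and both signs.

Global doubling implies doubling at every minimizer. It involves only the restrictions of $f$ to lines. It is preserved, with the same $p$, by sums, by affine substitutions and by adding affine functions. Every convex quadratic has $p=2$, whatever its condition number.

**Definition 2 (Objective class).** An *objective class* $\mathcal C$ is a set of differentiable convex functions on Euclidean spaces, not all of them affine, with two closure properties:

- the sum of two members on the same space is a member;
- if $f$ is a member, so is $x\mapsto f(Ax+b)$ for every, possibly rectangular, matrix $A$ and every $b$.

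Its *worst-case path length* $\Lambda_{\mathcal C}(d)$ is the supremum of $\zeta(f,x_0)/\mathrm{dist}(x_0,X^*)$ over members $f$ on $\mathbb R^d$ that attain their minimum and over $x_0\notin X^*$. We write $\Lambda_{\rm cvx}(d)$ for the same supremum over all convex $f:\mathbb R^d\to\mathbb R$.

Examples are the convex polynomials of degree at most $D\ge2$, and the class $\mathcal C_\ell$ of all objectives (1) for a fixed non-affine differentiable convex loss $\ell$.

Lower bounds are stated for GF. For differentiable $f$, the GD curve converges to the GF curve on bounded time intervals as $\eta\to0$, so $\liminf_{\eta\to0}\zeta_\eta\ge\zeta$. The lower bounds therefore also hold for GD with small step-sizes, up to an arbitrarily small loss.

| Result | Objectives | Upper bound | Lower bound |
|---|---|---|---|
| Theorems 3, 5 | Objective class with a common doubling exponent $p$ | $17\sqrt{pd}$ | $\sqrt d$ |
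| Theorem 5 | Any other objective class | $\Lambda_{\rm cvx}(d)$ | $\Lambda_{\rm cvx}(d-1)\ge(10/9)^{d-2}$ |
| Corollary 4, Theorem 7 | Convex polynomials of degree $\le D$ | $34\sqrt{Dd}$ | $\Omega(\sqrt{Dd}/\log^2D)$ for $d\gtrsim\log^3D$ |
| Theorem 8 | Logistic regression, $n$ samples | $2^{\mathcal O(n\log n)}$ (known) | $2^{\Omega(\sqrt n)}$ |

*Table 1: Worst-case values of $\zeta/\mathrm{dist}(x_0,X^*)$.*

### 1.2 Prior Work

Manselli and Pucci (1991) bounded the length of steepest descent curves of quasiconvex functions by $2^{\mathcal O(d\log d)}$ times their diameter. Daniilidis et al. (2015) treated arbitrary self-contracted curves, and Gupta et al. (2021) and Böhm and Daniilidis (2022) obtained bounds for discrete algorithms. For a polynomial of degree $D$, convex or not, D'Acunto and Kurdyka (2021) bounded the length of a GF curve inside the unit ball by

$$\nu(d)\big((3D-4)^{d-1}+2(3D-3)^{d-2}\big),$$

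with an explicit $\nu(d)$. We know of no earlier bound for convex quartics that is uniform in the coefficients and subexponential in $d$. The dimension independent bounds of Bolte et al. (2010), Oymak and Soltanolkotabi (2019) and Gupta et al. (2021) involve a condition number or a desingularizing function, and so are not uniform over data sets.

Exponentially long curves for unrestricted convex functions have been announced informally. We recall an account by S. Bubeck that credits unpublished work of O. Angel, T. Merchán and F. Nazarov, but we have no citable reference. We claim no novelty for the exponential growth of $\Lambda_{\rm cvx}$ and do not optimize its base. Our example is designed to be encoded by few samples. Related negative results count pivots (Klee and Minty, 1972), pieces of the lasso path (Mairal and Yu, 2012) or total curvature of the central path (Allamigeon et al., 2018). None of these quantities forces a large Euclidean length.

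Several of our tools have precedents.

- Definition 1 is akin to the engulfing property in Monge–Ampère theory (Forzani and Maldonado, 2004). Doubling properties of convex polynomials were exploited by Bruna, Nagel and Wainger (1988).
- Bruck (1975) tested gradients against the reflection of a later point to prove strong convergence of GF for even functions.
- Our small linear programs use a hyperbolic version of the reflection technique of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011).
- Lemma 14 is a form of the known fact that the triangular all-ones matrix has polylogarithmic approximate rank (see Alon et al., 2013).

### 1.3 Organization

1. Section 2 gives the upper bound under doubling and its applications.
2. Section 3 gives the dichotomy and the classification of losses.
3. Section 4 gives the lower bounds for polynomials and for logistic regression.

Complete proofs are in Appendices A–D.

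## 2 Path Length Bounds Under Doubling

### 2.1 A Dimension Independent Bound

For a convex quadratic, any two velocities of the GF curve have a nonnegative inner product. Hence $\iint|\langle\dot x_s,\dot x_t\rangle|\,ds\,dt=\|x_0-x_\infty\|^2$. The sign property fails in general, but under doubling the bound on the integral survives.

**Theorem 3.** *Let $f$ be convex and $p$-doubling at $x^*$, and let $R=\|x_0-x^*\|$. The GF curve satisfies*

$$\int_0^\infty\!\!\int_0^\infty|\langle\dot x_s,\dot x_t\rangle|\,ds\,dt\le289\,p\,R^2.\tag{2}$$

*Consequently, for every unit vector $u$,*

$$\int_0^\infty|\langle u,\dot x_t\rangle|\,dt\le17\sqrt p\,R,\qquad\text{and}\qquad\zeta\le17\sqrt{pd}\,R.\tag{3}$$

*If $f$ is differentiable and $\nabla f$ is $L$-Lipschitz on the closed ball of radius $3R$ about $x^*$, then GD with $\eta\le1/L$ satisfies the same three bounds, with sums over the steps $x_{k+1}-x_k$ in place of integrals.*

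**Proof sketch.** Cut the path into epochs in which $f-f^*$ halves. The squared length of an epoch is controlled by the drop in $\|x-x^*\|^2$ during it.

A point visited $pm$ epochs later can be dilated about $x^*$ by $\pm2^m$ without leaving the current sublevel set. The later part of the path thus lies in an exponentially thin slab orthogonal to the current gradient. A regularity estimate shows that the path cannot cross this slab too often. So steps in distant epochs are nearly orthogonal on average, and each epoch interacts with only $\mathcal O(p)$ others. Appendix A has the full proof. ∎

The $\sqrt d$ bound of Gupta et al. for separable functions rests on the monotonicity of each coordinate, and they asked whether a larger standard class has this property in some basis. The first bound in (3) is a substitute that holds in every basis. For linear models it bounds the total variation of each prediction during training. The proof also shows that $d$ in (3) can be replaced by the dimension of the span of the steps, which for (1) is at most the rank of the data.

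### 2.2 Path Length for Convex Polynomials is $\mathcal O(\sqrt{Dd})$

**Corollary 4.** *In each of the following cases, $\zeta\le17\sqrt{pd}\ \mathrm{dist}(x_0,X^*)$.*

*(a) $f$ is a convex polynomial of degree at most $D$, and $p=4D$.*

*(b) $f(x)=\sum_i|\langle a_i,x\rangle+b_i|^s$ with $1<s<\infty$, and $p$ depends only on $s$.*

*(c) $f(x)=h(Ax)+\langle c,x\rangle$, where $h$ is smooth and strongly convex with condition number $\kappa$, the matrix $A$ is arbitrary, and $p=2+\log_2\kappa$.*

*(d) $f(x)=\sum_i\log(1+e^{\langle a_i,x\rangle})$ and $p=2+3M$, where $M=\max_i|\langle a_i,x^*\rangle|$ for $x^*\in X^*$.*

*(e) $f$ is any norm on $\mathbb R^d$, and $p=2$.*

*The same bound holds for $\zeta_\eta$ under the conditions of Theorem 3, with $x^*$ the minimizer nearest to $x_0$.*

Thus convex polynomials of any fixed degree match quadratics up to a constant. None of these bounds involves the number of samples or the conditioning of the data. The proof is in Appendix A.2.

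## 3 Path Length is Either $\Theta(\sqrt d)$ or Exponential

For objective classes, doubling is also necessary for any subexponential bound.

**Theorem 5.** *Let $\mathcal C$ be an objective class.*

*(a) If there is a $p$ such that every member of $\mathcal C$ is globally $p$-doubling, then for all $d\ge1$,*
$$\sqrt d\le\Lambda_{\mathcal C}(d)\le17\sqrt{pd}.$$

*(b) Otherwise, for all $d\ge2$,*
$$(10/9)^{d-2}\le\Lambda_{\rm cvx}(d-1)\le\Lambda_{\mathcal C}(d)\le\Lambda_{\rm cvx}(d).$$

**Proof sketch.** If doubling fails, rescaled members of $\mathcal C$ look, up to affine terms, like a flat floor next to a vertical wall. Sums of walls give the projected gradient flow of any bounded linear program. One extra variable, made to move much faster than the others, turns linear programs into arbitrary convex functions. For the exponential bound, we replace every side of a polygonal GF curve by four sides that make a detour into a new dimension. This multiplies the length by $10/9$. Appendix B has the full proof. ∎

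**Corollary 6.** *Let $\ell$ be a non-affine differentiable convex loss. If $\ell$ is globally $p$-doubling for some $p$, then $\Lambda_{\mathcal C_\ell}(d)=\Theta(\sqrt d)$. Otherwise $\mathcal C_\ell$ satisfies Theorem 5(b). The second case occurs whenever $\ell'$ is bounded above or below.*

The losses $|z|^s$ with $1<s<\infty$ are of the first kind. The logistic, Huber, exponential and squared hinge losses are of the second. Smoothness does not decide the matter: $|z|^{3/2}$ has unbounded curvature and short paths, while the logistic loss is analytic, has bounded curvature, and admits long paths.

## 4 Lower Bounds

### 4.1 An $\widetilde\Omega(\sqrt{Dd})$ Lower Bound for Convex Polynomials

The dependence on $D$ in Corollary 4, and hence on $p$ in Theorem 3, is optimal up to logarithms.

**Theorem 7.** *There are absolute constants $c,C>0$ such that for all $D\ge2$ and $d\ge C\log^3D$, some convex polynomial on $\mathbb R^d$ of degree at most $D$ and some $x_0\notin X^*$ satisfy*

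$$\zeta\ge c\,\frac{\sqrt{Dd}}{\log^2D}\ \mathrm{dist}(x_0,X^*).$$

Some restriction on $d$ is needed, since path length is bounded independently of $D$ in each fixed dimension.

**Proof sketch.** A walk with $N$ orthogonal unit steps has length $N$ and diameter $\sqrt N$. We compress a slightly smoothed version of it into $\mathcal O(\log^3N)$ dimensions. Each step is driven by a polynomial hinge of degree $\mathcal O(N\log N)$, which switches off after the step is taken. Running $d/\log^3N$ copies on separated time scales gives the claim. Appendix C has the full proof. ∎

### 4.2 A $2^{\Omega(\sqrt n)}$ Lower Bound for Logistic Regression

Corollary 6 allows arbitrarily many samples, so it leaves room for a bound polynomial in $n$ and $d$. No such bound exists, even for unweighted logistic regression without offsets. As usual, the labels are absorbed into the signs of the $a_i$.

**Theorem 8.** *There is an absolute constant $c>0$ such that for all large $n$, there are $a_1,\dots,a_n\in\mathbb R^n$ for which $f(x)=\sum_{i=1}^n\log(1+e^{\langle a_i,x\rangle})$ attains its minimum, and a point $x_0\notin X^*$ with*

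$$\zeta\ge2^{c\sqrt n}\ \mathrm{dist}(x_0,X^*).$$

**Proof sketch.** After $m$ rounds, the curve behind Theorem 5(b) has $4^m$ sides. The affine pieces that produce them form geometric progressions, and a geometric progression can be folded in half with two linear inequalities. So $\mathcal O(m^2)$ inequalities describe the whole objective. Each inequality becomes one sample. Appendix D has the full proof. ∎

These data sets are extreme. Corollary 4(d) shows that they must be: in any such example, some logit at the optimum has size $2^{\Omega(\sqrt n)}$.

## 5 Discussion

The $\sqrt d$ bound for quadratics depends neither on a closed form for the iterates nor on an eigenbasis. It follows from doubling, and among classes closed under sums and affine substitutions, only doubling gives a subexponential bound.

Two quantitative gaps remain: the factor $\log^2D$ for polynomials, and the gap between $2^{\Omega(\sqrt n)}$ and $2^{\mathcal O(n\log n)}$ for logistic regression. We also do not know whether (2) has an analogue for stochastic or accelerated methods. The accelerated case needs care, since the critical Nesterov flow can have infinite length in the plane (Ryu, 2026).

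## References

- X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.
- N. Alon, T. Lee, A. Shraibman and S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.
- H. Attouch. *Variational Convergence for Functions and Operators*. Pitman, 1984.
- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. *J. Convex Anal.*, 2022.
- J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 2010.
- H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
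- R. E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.*, 1975.
- J. Bruna, A. Nagel and S. Wainger. Convex hypersurfaces and Fourier transforms. *Ann. of Math.*, 1988.
- D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 2021.
- A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 2015.
- L. Forzani and D. Maldonado. Properties of the solutions to the Monge–Ampère equation. *Nonlinear Anal.*, 2004.
- C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.*, 2021. arXiv:1908.01089.
- V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *IPCO*, 2011.
- V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.
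- J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. *ICML*, 2012.
- P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 1991.
- S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.
- R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
- E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.

# Appendix

## A Proofs of Results in Section 2

### A.1 Proof of Theorem 3

Assume $x^*=0$, $f^*=0$ and $f(x_0)>0$. We treat GD first. Replacing $f$ by $\eta f$, we may take $\eta=L=1$. Write

$$f_k=f(x_k),\qquad g_k=\nabla f(x_k)=x_k-x_{k+1},\qquad e_k=\langle g_k,x_k\rangle.$$

**Basic inequalities.** For $\|x\|,\|y\|\le R$ we have the standard bound

$$B_f(y,x)\ge\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.\tag{4}$$

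Indeed, $B_f(\cdot,x)$ is nonnegative. One gradient step on it from $y$ stays in the ball of radius $3R$, and so lowers it by at least the right side.

Applying (4) to $x_k$ and $0$ in both orders gives $e_k\ge f_k+\frac12\|g_k\|^2\ge\|g_k\|^2$. Therefore $\|x_k\|^2-\|x_{k+1}\|^2=2e_k-\|g_k\|^2\ge e_k$. By induction all iterates have norm at most $R$, and

$$e_k\ge f_k,\qquad\sum_ke_k\le R^2.\tag{5}$$

Convexity and (4) with $(y,x)=(x_k,x_{k+1})$ give

$$\|g_k\|^2\ge f_k-f_{k+1}\ge\tfrac12\big(\|g_k\|^2+\|g_{k+1}\|^2\big).\tag{6}$$

So $f_k$ and $\|g_k\|$ are nonincreasing, and

$$f_b-f_c\ge(c-b)\|g_c\|^2\qquad(b\le c).\tag{7}$$

**Epochs.** For $i\ge0$ let

$$F_i=2^{-i}f_0,\qquad W_i=\{k:F_i/2<f_k\le F_i\},\qquad E_i=\sum_{k\in W_i}e_k.$$

Each $W_i$ is a finite, possibly empty, interval of integers, and $g_k=0$ outside their union. By (5), $\sum_iE_i\le R^2$ and $|W_i|F_i\le2E_i$. By (6), $\sum_{k\in W_i}\|g_k\|^2\le2F_i$. Cauchy–Schwarz now gives

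$$\sum_{k\in W_i}\|g_k\|\le2\sqrt{E_i}.\tag{8}$$

**Lemma 9.** *Let $W_j$ be nonempty, with first index $a$. For every vector $w$ and integer $n\ge1$,*

$$\sum_{l\in W_j}|\langle w,g_l\rangle|\le2n^2\sup_{l\ge a}|\langle w,x_l\rangle|+5\|w\|\sqrt{E_j/n}.$$

**Proof.** Let $T=|W_j|$ and $F=F_j$, and denote the supremum by $\omega$. If $T\le n^2$, bound each term by $2\omega$. Otherwise let $h=\lceil T/n^2\rceil\le2T/n^2$. Cut $W_j$ into at most $n^2$ consecutive blocks of size $h$, the last possibly shorter.

The first $n$ blocks contribute at most $\|w\|\sqrt{nh\cdot2F}\le2\|w\|\sqrt{TF/n}$.

For a later block $I=[b,c)$, let $\bar g_I=(x_b-x_c)/|I|$ be its mean step. Then $\sum_{l\in I}|\langle w,\bar g_I\rangle|\le2\omega$. Convexity and (7) give $\langle g_b,x_b-x_c\rangle\ge|I|\,\|g_c\|^2$. Hence

$$\sum_{l\in I}\|g_l-\bar g_I\|^2\le\sum_{l\in I}\|g_l-g_b\|^2\le2|I|\,\|g_b\|^2-2\langle g_b,x_b-x_c\rangle\le2h\big(\|g_b\|^2-\|g_c\|^2\big).$$

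Over the later blocks this telescopes to at most $2h\|g_{a+nh}\|^2$, which is at most $2F/n$ by (7). So the errors $\|g_l-\bar g_I\|$ sum to at most $\sqrt{2TF/n}$.

In total the left side is at most $2n^2\omega+(2+\sqrt2)\|w\|\sqrt{TF/n}$. Finally, $TF\le2E_j$ and $(2+\sqrt2)\sqrt2<5$. ∎

**Distant epochs.** Let $S_{ij}=\sum_{k\in W_i}\sum_{l\in W_j}|\langle g_k,g_l\rangle|$. For $i<j$, put $r=\lfloor(j-i-1)/(5p)\rfloor$. We claim that

$$S_{ij}\le2^{-r}(7E_i+5E_j).\tag{9}$$

For $r=0$ this follows from (8). Suppose $r\ge1$, and let $k\in W_i$ and $l\ge\min W_j$. Applying doubling $5r$ times,

$$f(\pm32^rx_l)\le2^{5pr}F_j\le F_i/2<f_k.$$

By convexity $\langle g_k,\pm32^rx_l-x_k\rangle\le0$. In other words,

$$|\langle g_k,x_l\rangle|\le32^{-r}e_k.$$

Apply Lemma 9 with $w=g_k$ and $n=4^r$, sum over $k\in W_i$, and use (8). This gives $S_{ij}\le2^{-r}\big(2E_i+10\sqrt{E_iE_j}\big)$, which implies (9).

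Each value of $r$ arises from at most $5p+1\le5.5p$ values of $j-i$. Also $S_{ii}\le4E_i$ by (8). Therefore

$$S:=\sum_{k,l}|\langle g_k,g_l\rangle|\le4R^2+2\cdot5.5p\cdot12R^2\sum_{r\ge0}2^{-r}\le289\,pR^2.\tag{10}$$

**Consequences.** Take any finite set of nonzero steps. With suitable signs,

$$\sum_k|\langle u,g_k\rangle|=\Big\langle u,\sum_k\pm g_k\Big\rangle\le\Big\|\sum_k\pm g_k\Big\|\le\sqrt S.$$

The positive semidefinite matrix $H=\sum_kg_kg_k^\top/\|g_k\|$ satisfies

$$\operatorname{tr}H=\sum_k\|g_k\|,\qquad\operatorname{tr}H^2=\sum_{k,l}\frac{\langle g_k,g_l\rangle^2}{\|g_k\|\|g_l\|}\le S.$$

Since $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\operatorname{tr}H^2$, we obtain $\zeta_\eta\le\sqrt{dS}$.

**Gradient flow.** The Moreau envelope $f_\eta(x)=\min_y\{f(y)+\|x-y\|^2/(2\eta)\}$ is convex, has a $1/\eta$-Lipschitz gradient, and has minimum value $0$ at $0$. If $y$ is optimal for $x$, the candidate $\pm2y$ shows $f_\eta(\pm2x)\le2^pf_\eta(x)$, because $p\ge2$. So (10) applies to GD on $f_\eta$ with step-size $\eta$.

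These iterates are the proximal point iterates of $f$. As $\eta\to0$, the iterate with index $\lfloor t/\eta\rfloor$ converges to $x_t$, by the exponential formula (Brezis, 1973, Chapter IV). Group consecutive steps, use the triangle inequality, and pass to the limit. The increments $\Delta_a$ of the GF curve over any finite partition then satisfy

$$\sum_{a,b}|\langle\Delta_a,\Delta_b\rangle|\le289\,pR^2.$$

Refining the partition and using Fatou's lemma gives (2). The preceding paragraph, applied to the $\Delta_a$, gives (3). ∎

### A.2 Proof of Corollary 4

It suffices to verify doubling at every minimizer.

(a) The polynomial $\beta(t)=B_f(x+tv,x)$ has degree at most $D$ and satisfies $0\le\beta\le\beta(1)$ on $[0,1]$. Chebyshev's extremal inequality gives $|\beta(t)|\le T_D(|2t-1|)\beta(1)$ outside $[0,1]$, where $T_D$ is the Chebyshev polynomial. So $\beta(\pm2)\le T_D(5)\beta(1)\le10^D\beta(1)\le 2^{4D}\beta(1)$.

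(b) For $\ell(z)=|z|^s$, the ratio $B_\ell(z\pm2v,z)/B_\ell(z+v,z)$ is unchanged when $(z,v)$ is multiplied by a nonzero scalar. So take $v=1$. The ratio is then continuous in $z$ and tends to $4$ as $|z|\to\infty$, so it is bounded.

(c) If $h$ is $\mu$-strongly convex and $\kappa\mu$-smooth, then $B_h(z\pm2v,z)\le2\kappa\mu\|v\|^2\le4\kappa B_h(z+v,z)$.

(d) The logistic loss $\ell$ is strictly convex, so $M$ is the same for all minimizers. The function $\ell''$ is even and decreasing on $[0,\infty)$, and $|(\log\ell'')'|\le1$ (cf. Bach, 2010). For $|z|\le M$ and all $t$,

$$\ell''(z\pm2t)\le e^M\ell''(2t)\le e^M\ell''(t)\le e^{2M}\ell''(z+t).$$

Since $B_\ell(z+v,z)=v^2\int_0^1(1-t)\ell''(z+tv)\,dt$, we get $B_\ell(z\pm2v,z)\le4e^{2M}B_\ell(z+v,z)$. Sum this over the samples with $z=\langle a_i,x^*\rangle$, and note that $4e^{2M}\le2^{2+3M}$.

(e) A norm satisfies $f(\pm2v)=2f(v)$. ∎

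## B Proofs of Results in Section 3

### B.1 Passing to Limits

Closed proper convex functions $F_k$ *epi-converge* to a closed proper convex $F$ if, for every $x$, we have $\liminf F_k(x_k)\ge F(x)$ along all sequences $x_k\to x$, and $F_k(x_k)\to F(x)$ along some such sequence. Locally uniform convergence is a special case. We use three published facts.

- **(E1)** Epi-convergence is metrizable (Rockafellar and Wets, 1998, Theorem 7.58).
- **(E2)** If $\arg\min F$ is nonempty and bounded, then $\arg\min F_k$ is eventually nonempty and inside any given neighborhood of $\arg\min F$ (ibid., 7.32(c) and Theorem 7.33).
- **(E3)** If the $F_k$ are finite and $F(x_0)<\infty$, then the GF curves of $F_k$ from $x_0$ converge to that of $F$, uniformly on bounded time intervals (Attouch, 1984, Theorem 3.66; Brezis, 1973, Theorem 3.16). In particular, $\liminf\zeta(F_k,x_0)\ge\zeta(F,x_0)$.

Let $\mathcal G$ be a set of finite convex functions on $\mathbb R^d$. Call $F$ a *limit of $\mathcal G$* if it is an epi-limit of functions $\lambda_kf_k+c_k$ with $f_k\in\mathcal G$, $\lambda_k>0$ and $c_k\in\mathbb R$. By (E1), an epi-limit of limits is again a limit.

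The constants $\lambda_k,c_k$ change neither path lengths nor minimizers. So (E2) and (E3) give the following. If $F$ is a limit of $\mathcal G$ with $\arg\min F$ nonempty and bounded, and $\min F<F(x_0)<\infty$, then

$$\sup_{f}\frac{\zeta(f,x_0)}{\mathrm{dist}(x_0,\arg\min f)}\ \ge\ \frac{\zeta(F,x_0)}{\max_{x\in\arg\min F}\|x_0-x\|}.\tag{11}$$

Here the supremum is over $f\in\mathcal G$ that attain their minimum, but not at $x_0$.

The next lemma eliminates auxiliary variables by making them fast.

**Lemma 10.** *Let $P\subset\mathbb R^a\times\mathbb R^b$ be a nonempty polytope, and let $H(x)=\min\{u_1:(x,u)\in P\}$, with $\min\emptyset=\infty$. As $\epsilon\to0$, the functions*
$$F_\epsilon(x,u)=u_1/\epsilon+\iota_P(x,u/\epsilon)$$
*epi-converge to $H(x)+\iota_{\{0\}}(u)$.*

**Proof.** Suppose $(x_k,u_k)\to(x,u)$ and $F_{\epsilon_k}(x_k,u_k)<\infty$. Since $P$ is compact, $u=0$, and every cluster point $u'$ of $u_k/\epsilon_k$ has $(x,u')\in P$. This gives the lower inequality. For the recovery sequence take $(x,\epsilon u')$, where $u'$ attains $H(x)$. ∎

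We also use a general form of the time-scale separation that Gupta et al. (2021) applied to quadratics.

**Lemma 11.** *For an objective class $\mathcal C$, the function $\Lambda_{\mathcal C}$ is nondecreasing, and $\Lambda_{\mathcal C}(kd)\ge\sqrt k\,\Lambda_{\mathcal C}(d)$.*

**Proof.** Monotonicity follows by adding unused variables. For a large integer $K$, run GF on $\sum_{i=1}^kK^if(x^{(i)})$ from $(x_0,\dots,x_0)$. During the time interval $(K^{-i-1/2},K^{-i+1/2})$, block $i$ traverses the part of the GF curve of $f$ between times $K^{-1/2}$ and $K^{1/2}$. These intervals are disjoint. As $K\to\infty$, the lower limit of the length is therefore at least $k\,\zeta(f,x_0)$. The distance to the optimal set is $\sqrt k\,\mathrm{dist}(x_0,X^*)$. ∎

### B.2 A Long Polygonal GF Curve

Call $y_0,\dots,y_N$ a *staircase* for a convex function $h$ if:

- all sides $[y_j,y_{j+1}]$ have the same length $\sigma$;
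- $h(y_j)=5^{-j}$ for all $j$;
- for each $j<N$ there is an affine $A_j\le h$ that equals $h$ at $y_j$ and $y_{j+1}$, and whose gradient is a positive multiple of $y_j-y_{j+1}$.

By convexity $h=A_j$ on side $j$, so $\nabla A_j\in\partial h$ there. Hence GF from $y_0$ traverses the whole staircase.

**Lemma 12.** *For each $m\ge0$ there is a polyhedral convex $h_m:\mathbb R^{m+1}\to[0,\infty)$ with a staircase from $0$ to $(1,0,\dots,0)$ that has $4^m$ sides of length $(5/18)^m$. The staircase lies in a box of diameter less than $2$.*

**Proof.** Start with $h_0(x)=\max\{0,1-4x/5\}$ and the staircase $0,1$. Suppose $h=h_m$ has been built, with $N=4^m$ and $\sigma=(5/18)^m$.

*The construction.* Consider the planar points

$$U_0=(0,0),\quad U_1=(5,0),\quad U_2=(9,3),\quad U_3=(13,0),\quad U_4=(18,0).$$

The steps $\Delta_i=U_{i+1}-U_i$ have length $5$, and their pairwise inner products are at least $7$. For $0\le i\le3$, define an affine function on $\mathbb R^2$ by

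$$\pi_i(V)=5^{-i}\Big(1-\tfrac4{125}\langle\Delta_i,V-U_i\rangle\Big)=5^{-i-1}\Big(1-\tfrac4{25}\langle\Delta_i,V-U_{i+1}\rangle\Big).$$

The two expressions show that

$$\pi_i(V)\le5^{-i}\big(1+\tfrac4{25}\|V-U_i\|\big),\qquad\text{and}\qquad\pi_i(V)\le0\ \text{ if }\ \langle\Delta_i,V-U_{i+1}\rangle\ge7.\tag{12}$$

Let $\tau(r)=22.5(1-r)$. Then $\tau(1)=0$, $\tau(1/5)=18$ and $\tau(r/5)=18+\tau(r)/5$. Define

$$h_{m+1}(x,z)=\max\Big\{0,\ \max_{0\le j<N,\ 0\le i\le3}5^{-4j}\,\pi_i\big(\tau(5^jh(x)),\,18z/\sigma\big)\Big\}.\tag{13}$$

Each term is affine in $(h(x),z)$ and increasing in $h(x)$. So $h_{m+1}$ is convex and polyhedral. Writing $U_i=(U_{i,1},U_{i,2})$, the new vertices are

$$y'_{4j+i}=\Big(y_j+\tfrac{U_{i,1}}{18}(y_{j+1}-y_j),\ \tfrac{\sigma U_{i,2}}{18}\Big),\qquad0\le j<N,\ \ 0\le i\le4.$$

Consecutive vertices are at distance $5\sigma/18$.

Let $A'_{4j+i}$ be the $(j,i)$ term of (13) with $h$ replaced by $A_j$. It is an affine minorant of $h_{m+1}$. We have

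$$\tau(5^jA_j(x))=18\langle y_{j+1}-y_j,x-y_j\rangle/\sigma^2,$$

because both sides are affine, have gradients parallel to side $j$, and agree at its ends. Hence, for $k=4j+i$, the gradient of $A'_k$ is a positive multiple of $y'_k-y'_{k+1}$. Its values at these two points are $5^{-k}$ and $5^{-k-1}$.

*The values at the vertices.* It remains to show that no term of (13) exceeds $5^{-l}$ at $y'_l$. Fix a term $(j,i)$ and write $l=4(j+n)+i'$. Put $\rho_{i'}=\tau^{-1}(U_{i',1})\in[1/5,1]$. The required inequality is

$$\pi_i(V)\le5^{-4n-i'},\qquad\text{where }V=\big(\tau(5^{-n}\rho_{i'}),\,U_{i',2}\big).\tag{14}$$

*Same side: $n=0$, $0\le i'\le4$.* Here $V=U_{i'}$. Equality holds for $i'\in\{i,i+1\}$. For $i'\ge i+2$, (12) gives $\pi_i(V)\le0$. For $i'<i$, it gives $\pi_i(V)\le5^{-i}(1+i-i')\le5^{-i'}$.

*Later sides: $n\ge1$, $1\le i'\le4$.* Here $V_1\ge18$ and $0\le V_2\le3$. For $i\le2$ this gives $\langle\Delta_i,V-U_{i+1}\rangle\ge11$, so $\pi_i(V)\le0$. For $i=3$,

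$$\pi_3(V)=5^{-4}\big(1-\tfrac45(V_1-18)\big).$$

If $(n,i')=(1,1)$, then $V_1=19$ and (14) is an equality. Otherwise $V_1\ge18+9/5$ and $\pi_3(V)<0$.

*Earlier sides: $n=-\nu\le-1$, $0\le i'\le3$.* Here $-22.5\cdot5^\nu\le V_1\le0$, so $\|V-U_i\|\le22.5\cdot5^\nu+16$. By (12),

$$\pi_i(V)\le5^{-i}(3.56+3.6\cdot5^\nu)\le5^{\nu+1-i}.$$

This proves (14) unless $(\nu,i',i)=(1,3,0)$. In that case $V=(-25,0)$ and $\pi_0(V)=5$, so (14) is an equality.

*The box.* The first coordinate of the staircase stays in $[0,1]$. The coordinate added to $h_k$ stays in $[0,\frac16(5/18)^k]$. The product of these intervals has diameter less than $2$. ∎

The function $\max\{h_m,5^{-4^m}\}$ has the same staircase and is minimized at its endpoint. Therefore

$$\Lambda_{\rm cvx}(m+1)\ge(10/9)^m.\tag{15}$$

### B.3 Proof of Theorem 5

**Part (a).** The upper bound is Theorem 3. For the lower bound, restrict a non-affine member of $\mathcal C$ to a suitable line to get a non-affine univariate $\ell\in\mathcal C$. If $\ell$ were affine on an interval, repeated doubling would make it affine everywhere. So $\ell$ is strictly convex, and $\ell(z)+\ell(-z)$ has the unique minimizer $0$. Its GF curves converge to $0$, so $\Lambda_{\mathcal C}(1)\ge1$. Lemma 11 gives $\Lambda_{\mathcal C}(d)\ge\sqrt d$.

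**Part (b).** The first inequality is (15), and the last is trivial. For the middle one we need a lemma.

**Lemma 13.** *Under the hypothesis of part (b), the function $\langle c,\cdot\rangle+\iota_P$ is a limit of $\mathcal C$ for every $c\in\mathbb R^d$ and every nonempty polytope $P\subset\mathbb R^d$.*

**Proof.** *Walls.* Fix an integer $k\ge2$. By hypothesis there are $f\in\mathcal C$ and $x,v$ such that $\beta(t)=B_f(x+tv,x)$ satisfies

$$\max\{\beta(2),\beta(-2)\}>k^{4k}\beta(1).$$

The function $\beta$ is convex and nonnegative, with $\max_{[0,1]}\beta=\beta(1)$. Replacing $\beta(t)$ by $\beta(1-t)$ if necessary, we may assume that $\bar\beta(t):=\max_{[0,t]}\beta$ satisfies $\bar\beta(3)>k^{4k}\bar\beta(1)$.

Divide $[1,3]$ into $2k$ equal steps. On one of them, $\bar\beta(t+1/k)>k^2\bar\beta(t)$. By convexity, $\bar\beta(t+1/k)=\beta(t+1/k)$. The nonnegative convex function $\psi_k(s)=k\,\beta(t+s)/\beta(t+1/k)$ then satisfies

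$$\psi_k\le1/k\ \text{ on }[-1,0],\qquad\psi_k\ge k\ \text{ on }[1/k,\infty).$$

Write $P=\{x:\alpha_i(x)\le0\text{ for all }i\}$, with affine $\alpha_i$ scaled so that $\alpha_i\ge-1$ on $P$. The functions

$$\Psi_k(x)=\langle c,x\rangle+\sum_i\psi_k(\alpha_i(x))$$

are at least $\langle c,x\rangle$ everywhere. They converge to $\langle c,x\rangle$ on $P$, and to $\infty$ locally uniformly off $P$. So they epi-converge to $\langle c,\cdot\rangle+\iota_P$.

*Affine terms.* Up to a positive factor and an additive constant, $\Psi_k=g+\langle w,\cdot\rangle$ with $g\in\mathcal C$. Choose a univariate $\phi\in\mathcal C$ with $\phi'(0)=1$. As the integer $K$ tends to infinity,

$$g(x)+K\phi(\langle w,x\rangle/K)-K\phi(0)\longrightarrow g(x)+\langle w,x\rangle$$

locally uniformly. So each $\Psi_k$ is a limit of $\mathcal C$, and hence so is their epi-limit. ∎

Let $h$ be a finite polyhedral convex function on $\mathbb R^{d-1}$, and let $K$ be a box. Apply Lemma 10 to the polytope

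$$P=\{(x,u):x\in K,\ h(x)\le u\le\max\nolimits_Kh\}.$$

Each $F_\epsilon$ is a limit of $\mathcal C$ by Lemma 13. Hence so is $h(x)+\iota_K(x)+\iota_{\{0\}}(u)$.

Every finite convex function can be approximated uniformly on growing boxes by polyhedral ones. So $h(x)+\iota_{\{0\}}(u)$ is a limit of $\mathcal C$ for every convex $h:\mathbb R^{d-1}\to\mathbb R$. Its GF curves are those of $h$, with $u=0$.

Now let $x^*$ be the minimizer of $h$ nearest to a non-optimal point $x_0$. The function $h_\delta=h+\delta\|\cdot-x^*\|^2$ has the unique minimizer $x^*$. By (11),

$$\Lambda_{\mathcal C}(d)\ge\zeta(h_\delta,x_0)/\|x_0-x^*\|.$$

Let $\delta\to0$ and use (E3). Taking the supremum over $h$ and $x_0$ gives $\Lambda_{\mathcal C}(d)\ge\Lambda_{\rm cvx}(d-1)$. ∎

### B.4 Proof of Corollary 6

The class $\mathcal C_\ell$ contains $\ell$, and all its members inherit global $p$-doubling from $\ell$. So the first two claims follow from Theorem 5.

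For the last claim, we may assume after a reflection that $\ell'(-\infty)$ is finite. As $t\to\infty$,

$$B_\ell(-2t,-t)\le t\big(\ell'(-t)-\ell'(-\infty)\big)=o(t).$$

Fix $z$ with $\ell'(z)>\ell'(-\infty)$. For large $t$,

$$B_\ell(t,-t)\ge(t-z)\big(\ell'(z)-\ell'(-t)\big)=\Omega(t).$$

So for every $p$, doubling fails at $x=v=-t$ when $t$ is large. ∎

## C Proof of Theorem 7

Let $N=2^n\ge512$. We build a convex polynomial of degree $\mathcal O(N\log N)$ in $\mathcal O(\log^3N)$ variables with $\zeta\ge\frac1{14}\sqrt N\,\mathrm{dist}(x_0,X^*)$.

### C.1 Construction of the Polygon

**Lemma 14.** *There are vectors $u_1,\dots,u_N$ in dimension $d_0=\mathcal O(n^3)$ such that the sums $s_k=\sum_{l\ge k}u_l$ satisfy*

$$|\langle u_j,s_k\rangle-\mathbf 1_{j\ge k}|\le0.01\qquad(1\le j\le N,\ \ 1\le k\le N+1).$$

**Proof.** The orthonormal Haar basis of $\mathbb R^N$ has $n+1$ levels, counting the constant vector as a level of its own. Consider a level whose vectors have supports of size $b$. The coordinate vector $e_j$ has one nonzero coefficient there, of absolute value $b^{-1/2}$. The indicator vector of $\{k,\dots,N\}$ has at most one, of absolute value at most $b^{1/2}$.

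Give each level its own orthogonal copy of $\mathbb R^K$. Let the linear map $\Phi$ send each Haar vector to an independent uniform element of $\{\pm K^{-1/2}\}^K$ in the copy for its level. Put $u_j=\Phi e_j$.

A level at which the two Haar vectors coincide contributes its exact share to $\langle u_j,s_k\rangle$. The error from the other levels is a sum of at most $(n+1)K$ independent symmetric terms, each bounded by $1/K$. By Hoeffding's inequality, its absolute value exceeds $0.01$ with probability at most $2\exp(-10^{-4}K/(2n+2))$. A union bound over $j,k$ succeeds with $K=\mathcal O(n^2)$. ∎

Define vertices $y_k=s_k+s_{k+1}$ for $1\le k\le N$. For $1\le j<N$, define

$$v_j=y_j-y_{j+1}=u_j+u_{j+1},\qquad z_j(x)=\tfrac14\langle v_j,x-y_{j+1}\rangle.$$

Then $z_j(y_{j+1})=0$. By Lemma 14, up to an error of at most $0.02$,

$$z_j(y_k)=\tfrac34\ \ (k<j),\qquad z_j(y_j)=\tfrac12,\qquad z_j(y_k)=-\tfrac14\ \ (k\ge j+2).\tag{16}$$

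Since $\|v_j\|^2=4z_j(y_j)$, we have $1\le\|v_j\|\le2$. Since $\|s_k\|^2=\sum_{j\ge k}\langle u_j,s_k\rangle\le1.01N$, we have $\|y_k\|\le3\sqrt N$.

### C.2 Construction of the Polynomial

Set $Q=N^2$, $\theta=1/(500N)$ and $r=\lceil\theta^{-1}\log(4Q^2/\theta)\rceil$. Let

$$\chi(z)=(1-z^2)^{2r}\,T_r(1+\theta^2-z^2)^2,\qquad Z=\int_{-1}^1\chi(z)\,dz.$$

For $\theta\le|z|\le1$, the Chebyshev factor is at most $1$. For $|z|\le\theta/2$, its argument is at least $\cosh\theta$, so

$$\chi(z)\ge e^{-r\theta^2}\cosh^2(r\theta)\ge e^{r\theta}/4.$$

Thus $Z\ge\theta e^{r\theta}/4\ge Q^2$.

Define $\phi$ by $\phi''=\chi/Z$ and $\phi(-1)=\phi'(-1)=0$. It is a nonnegative convex polynomial of degree $8r+2=\Theta(N\log N)$. Since $\chi$ is even, $\phi'(0)=\frac12$ and $\phi'(1)=1$. Moreover,

$$\phi'(-\theta)\le Q^{-2},\qquad\phi'(-1/5)\le(24/25)^{2r}\le Q^{-2N}.\tag{17}$$

The objective is

$$f(x)=4\sum_{j=1}^{N-2}Q^{-j}\phi(z_j(x))+Q^{-N}\|x-y_N\|^2,$$

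and the initial point is $x_0=y_1$. By (16) and (17), $f(y_N)\le Q^{-N}$. So the unique minimizer is within distance $1$ of $y_N$, and $\mathrm{dist}(x_0,X^*)\le7\sqrt N$.

### C.3 GF Analysis

Fix $1\le k\le N-2$ and a point $w=y_k-\lambda v_k$ with $5\theta\le\lambda\le1$. All $z_j(w)$ lie in $[-1,1]$, and

$$\nabla f(w)=\sum_jQ^{-j}\phi'(z_j(w))\,v_j+2Q^{-N}(w-y_N).$$

The term $j=k$ equals $\gamma(w)v_k$ with $\gamma(w)\ge Q^{-k}/2$, because $z_k(w)\ge0$. By (16) and (17), the norms of the other terms are bounded as follows.

- The terms $j>k$ total at most $4Q^{-k-1}$.
- The term $j=k-1$ is at most $2Q^{-k-1}$, since $z_{k-1}(w)\le-\lambda/5\le-\theta$.
- The terms $j\le k-2$ total at most $Q^{-k-1}$, since $z_j(w)\le-1/5$.
- The last term is at most $12\sqrt N\,Q^{-N}\le Q^{-k-1}$.

Hence

$$\|\nabla f(w)-\gamma(w)v_k\|\le8Q^{-k-1}\le\frac{16}Q\,\|\gamma(w)v_k\|.\tag{18}$$

Define a comparison curve $w_t$ as follows. For $k=1,\dots,N-2$ in turn, it jumps from $y_k$ to $y_k-5\theta v_k$. It then follows $\dot w_t=-\gamma(w_t)v_k$ until it reaches $y_{k+1}$, which takes finite time.

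Between jumps, monotonicity of $\nabla f$ and (18) give

$$\frac d{dt}\|x_t-w_t\|\le\frac{16}Q\|\dot w_t\|$$

almost everywhere. So at all times $\|x_t-w_t\|\le N(10\theta+32/Q)\le0.1$. The GF curve therefore passes within $0.1$ of $y_1,\dots,y_{N-1}$ in order, and

$$\zeta\ge0.8(N-2)\ge N/2\ge\tfrac1{14}\sqrt N\ \mathrm{dist}(x_0,X^*).$$

For large $D$, take the largest power of two $N$ with $8r+2\le D$. Then $N=\Theta(D/\log D)$ and $d_0=\mathcal O(\log^3D)$. By Lemma 11, the worst-case path length in dimension $d\ge d_0$ is at least

$$\tfrac1{14}\sqrt{N\lfloor d/d_0\rfloor}=\Omega\big(\sqrt{Dd}/\log^2D\big).$$

For bounded $D$, the claim follows from the lower bound in Theorem 5(a). ∎

## D Proof of Theorem 8

### D.1 A Small Linear Program for $h_m$

Say that a set has a *lift of size $s$* if it is the projection of a polyhedron that is described by at most $s$ linear inequalities and uses at most $s$ extra variables.

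**Lemma 15.** *Let $\Xi$ be a geometric progression of $2^k$ distinct positive numbers. Then the set $\{(a,b,c):a\xi^2+b\xi+c\ge0\text{ for all }\xi\in\Xi\}$ has a lift of size $2k+1$.*

**Proof.** For $k=0$ the set is a half-space. Let $k\ge1$. Rescaling $\xi$ only rescales the coefficients, so we may assume that $\Xi$ is invariant under $\xi\mapsto1/\xi$. After division by $\xi$, the inequalities read

$$\tfrac{a+c}2(\xi+\xi^{-1})+\tfrac{a-c}2(\xi-\xi^{-1})+b\ge0.$$

They hold on all of $\Xi$ if and only if there is a $w$ with $w\ge\pm(a-c)$ such that

$$\tfrac{a+c}2(\xi+\xi^{-1})-\tfrac w2(\xi-\xi^{-1})+b\ge0\qquad\text{for all }\xi\in\Xi\text{ with }\xi>1.$$

This is a system of the same type on $2^{k-1}$ points, with coefficients linear in $(a,b,c,w)$. The reduction costs one variable and two inequalities. ∎

**Lemma 16.** *For $m\ge1$, the epigraph of $h_m$ has a lift of size $\mathcal O(m^2)$.*

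**Proof.** In (13), write $\pi_i(\tau(r),18z/\sigma)=\alpha_ir+\beta_i(z)$, where $\alpha_i>0$ and $\beta_i$ is affine. Let $\Xi=\{5^j:0\le j<4^m\}$. Then $t\ge h_{m+1}(x,z)$ if and only if $t\ge0$ and there is an $r\ge h_m(x)$ such that

$$t\xi^4\ge\alpha_ir\xi+\beta_i(z)\qquad(\xi\in\Xi,\ \ 0\le i\le3).\tag{19}$$

Here $t,r\ge0$. So, as functions of $\xi^2$, the left side is convex and the right side is concave. The same is true of their piecewise linear interpolants on $\{\xi^2:\xi\in\Xi\}$. When a convex function dominates a concave one on an interval, some affine function lies between them. Thus (19) holds for a given $i$ if and only if there are $\lambda_i,\mu_i$ with

$$t\xi^4\ge\lambda_i\xi^2+\mu_i\ge\alpha_ir\xi+\beta_i(z)\qquad(\xi\in\Xi).$$

The first system is quadratic in $\xi^2$, and the second is quadratic in $\xi$. Their coefficients are affine in the variables. By Lemma 15, passing from $h_m$ to $h_{m+1}$ adds $\mathcal O(m+1)$ to the size of the lift. ∎

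### D.2 From Inequalities to Samples

Let $K$ be the box from Lemma 12, and let $H=h_m+\iota_K$. GF for $H$ from $0$ traverses the staircase, so its length is at least $(10/9)^m$. All minimizers of $H$ lie in $K$, at distance less than $2$ from $0$.

By Lemma 16, the polytope $\{(x,t):x\in K,\ h_m(x)\le t\le\max_Kh_m\}$ has a lift of size $\mathcal O(m^2)$. Intersect this lift with a box containing a preimage of each vertex. The projection is unchanged and the lift becomes bounded. Thus

$$H(x)=\min\{u_1:(x,u)\in P\}$$

for a polytope $P$ with $J=\mathcal O(m^2)$ inequalities in $\mathcal O(m^2)$ variables.

Let $\ell(z)=\log(1+e^z)$ and write $v=(x,u)$. Let $\mathcal G$ be the set of functions

$$G(v)=\sum_{i=0}^J\ell(\langle a_i,v\rangle+b_i)\qquad\text{with }\inf G<\log2.$$

Up to an additive constant, each $F_\epsilon$ from Lemma 10 equals $\alpha_0+\iota_{P'}$. Here $P'=\{v:\alpha_i(v)\le0,\ 1\le i\le J\}$, all $\alpha_i$ are affine, and $\min_{P'}\alpha_0=0$. Consider

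$$G_k(v)=\ell\big(k^2\alpha_0(v)-k\big)+\sum_{i=1}^J\ell\big(k^3\alpha_i(v)-k\big).$$

We have $\inf G_k\le(J+1)e^{-k}$, so $G_k\in\mathcal G$ for large $k$. After division by $k^2$, the first term tends uniformly to $\max\{\alpha_0,0\}$. The remaining sum is nonnegative, tends to $0$ on $P'$, and tends to $\infty$ locally uniformly off $P'$. Hence $G_k/k^2$ epi-converges to $\alpha_0+\iota_{P'}$.

By Lemma 10, $H(x)+\iota_{\{0\}}(u)$ is therefore a limit of $\mathcal G$. By (11), some $G\in\mathcal G$ has a minimizer $\hat v\ne0$ with

$$\zeta(G,0)>\tfrac12(10/9)^m\|\hat v\|.\tag{20}$$

### D.3 Removing the Offsets

Let $z_i=\langle a_i,\hat v\rangle+b_i$. Every $z_i$ is negative, because $G(\hat v)<\log2$. Optimality gives $\sum_i\ell'(z_i)a_i=0$, and hence

$$\sum_i\ell'(z_i)b_i=\sum_i\ell'(z_i)z_i<0.$$

So there is a $\delta>0$ with $\delta\ell'(\delta)=-\sum_i\ell'(z_i)b_i$. For $\epsilon>0$, define

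$$f_\epsilon(v,\omega)=\sum_{i=0}^J\ell\big(\langle a_i,v\rangle+\epsilon b_i\omega\big)+\ell(\epsilon\delta\omega).$$

This is a logistic objective with $J+2$ samples, no weights and no offsets. By the choice of $\delta$, its gradient vanishes at $(\hat v,1/\epsilon)$. The initial point $(0,1/\epsilon)$ is therefore within distance $\|\hat v\|$ of its optimal set.

As $\epsilon\to0$, the translates $f_\epsilon(v,1/\epsilon+\omega)$ converge locally uniformly to $G(v)+\ell(\delta)$. By (E3) and (20), for small $\epsilon$,

$$\zeta\big(f_\epsilon,(0,1/\epsilon)\big)>\tfrac12(10/9)^m\|\hat v\|\ge\tfrac12(10/9)^m\,\mathrm{dist}\big((0,1/\epsilon),\arg\min f_\epsilon\big).$$

The numbers of samples and variables are both $\mathcal O(m^2)$. Given a large $n$, choose $m=\Theta(\sqrt n)$ so that both are at most $n$. Padding with zero samples and unused variables completes the proof. ∎
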